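\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\MM}{\mathfrak{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\ncut}{n_{\mathrm{cut}}}
\newcommand{\neff}{n_{\mathrm{eff}}}
\DeclareMathOperator{\tr}{tr}

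\title{A Product Law for Structured Covariance Estimation\\ in the Vertical-Split Distributed Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two agents hold $d_1\le d_2$ coordinates of the same $m$ Gaussian samples and send $B_1$ and $B_2$ bits to a server, which estimates their cross-covariance. The bounds of Rahmani, Yassaee and Aref for dense matrices, and of Tan and Han for entrywise sparse matrices, say that the messages are worth $m\wedge B_1/d_1\wedge B_2/d_2$ samples. We ask what they are worth for a general structure, and find a fourth term that couples the two budgets:
\[
\neff=m\wedge\frac{B_1}{d_1}\wedge\frac{B_2}{d_2}\wedge\frac{B_1B_2}{d_1d_2}.
\]

Specifically, every class of metric dimension $H$ can be estimated with Frobenius error $O(\sqrt{d_1\wedge H/\neff})$. Sparsity in a suitable dictionary attains this bound up to a universal constant, for all sample sizes and budgets. The new term can raise the cost exponentially. For most dictionaries of $d^2$ orthogonal $d\times d$ matrices, a $1$-sparse cross-covariance can be learned to constant relative error with $O(\log d)$ bits from either agent if the other is unconstrained, but every scheme needs $B_1B_2=\Omega(d)$, however many samples it has. We also give explicit examples. An unknown delay or an unknown Doppler shift, with a complex gain, costs $O(\log d)$ bits, while the two together cost at least $2^{\frac12\sqrt{\log d}}$. The lower bounds come from a Fisher information inequality that uses both communication constraints at once.
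\end{abstract}

\section{Introduction}

In distributed estimation, several agents compress their data and a server infers a parameter from their messages. A recurring question is whether low-dimensional structure in the parameter saves bits as well as samples. In the horizontal split, where the agents hold different samples, Braverman et al.~\cite{BGMNW} showed that the ambient dimension stays in the communication cost even for a sparse mean.

In the \emph{vertical} split the agents hold different features of the same samples, and the target is their cross-covariance. Rahmani, Yassaee and Aref~\cite{RYA} treated unstructured matrices with their Conditional Strong Data Processing Inequality (C-SDPI). Tan and Han~\cite{TH} treated entrywise sparse matrices and asked about other structures. The two papers reach the same rule. Up to logarithms, and in the regimes they cover, the error is that of a centralized estimator with
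\[
\ncut:=m\wedge\frac{B_1}{d_1}\wedge\frac{B_2}{d_2}
\]
samples. Their communication lower bounds are \emph{cut bounds}: the bound for one agent remains true when the other gives all of its data to the server.

If this rule held for every structure, the ambient dimension could essentially disappear. Suppose that $d_1=d_2=d$ and that the cross-covariance is a multiple of one of $d^2$ known orthogonal matrices. This describes two sensors that see noisy copies of one signal through an unknown transformation. The matrix has Frobenius norm of order $\sqrt d$, and the rule predicts that $O(\log d)$ bits per agent give constant relative error. Either agent can indeed manage with that many bits when the other is unconstrained. This leads to our question: \emph{can the two agents exploit a structure at the same time, and if not, what replaces the rule?}

We show that in general they cannot, and that the sample size which can be guaranteed for all structures is
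\begin{equation}\label{eq:neff}
\neff:=\ncut\wedge\frac{B_1B_2}{d_1d_2}.
\end{equation}
The last term matters exactly when both agents have fewer bits than features. It is the fraction of feature pairs that the server sees if Agent~$k$ reports $B_k$ random coordinates of one sample. Our main theorem says that for some sparse classes no encoders improve on this, even nonlinear ones that know the class, share randomness and see arbitrarily many samples. In the example above, the cost for a typical dictionary rises from $\log d$ to about $\sqrt d$.

\subsection{Main Contributions}
\begin{enumerate}[label=(\roman*)]
\item \textbf{The product law} (Theorems~\ref{thm:lower} and~\ref{thm:upper}). Every class of metric dimension $H$ has minimax distortion $O(\sqrt{d_1\wedge H/\neff})$. For $N\ge d_2^5$ and $s\log N\le d_1$, there is a dictionary of $N$ matrices whose $s$-sparse class attains this rate with $H\asymp s\log N$. No logarithmic factor is lost.

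\item \textbf{An exponential gap for typical dictionaries} (Theorem~\ref{thm:generic}). For a random dictionary the product law holds up to a logarithm, so all cut bounds are exponentially loose.

\item \textbf{Delay and Doppler} (Theorem~\ref{thm:tf}). The gap is superpolynomial for time--frequency shifts. With polynomial phases in place of linear ones, an explicit class of metric dimension $O(\log^2d)$ needs $\Omega(d^{1/6})$ bits.

\item \textbf{A two-sided Fisher information inequality} (Theorem~\ref{thm:twosided}). We bound the information in the pair of messages by an expression that is bilinear in two matrix-valued functions, one for each encoder. Discarding either function recovers the C-SDPI in Fisher form.
\end{enumerate}
As a by-product, Corollary~\ref{cor:classical} gives the high-accuracy rates for the four structures listed as open in~\cite{TH}.

\subsection{Related Work}
\paragraph{Distributed covariance and correlation estimation.}
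Scalar and vector--scalar correlations are studied in~\cite{HS,HLPS,ST}, and the matrix problem in~\cite{RYA,TH}. The lower bounds in these papers also hold when one agent acts as the server, so they cannot give the last term of~\eqref{eq:neff}.

\paragraph{Simultaneous versus one-way communication.}
Large gaps between these models are known for Boolean functions; see~\cite{BGKL,BJKS}. The closest result to ours is that of Gavinsky~\cite{Gav}. He proves a $\widetilde\Omega(\sqrt n)$ simultaneous lower bound for deciding whether one $n$-bit string is close to a shifted copy of another, masked by an element of a small-bias set. That problem has polylogarithmic one-way cost. In statistical terms it is the detection of dependence from a single sample. In our problems a constant number of samples and bits suffices to detect dependence (Section~\ref{sec:arch}), so estimation needs a different argument.

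\paragraph{Information-theoretic techniques.}
Bounding the trace of the Fisher information by the message length is the method of~\cite{BHO}. Splitting off a correlated Gaussian component is related to the use of common randomness in~\cite[Section~8]{HLPS}. Our sampling lemma is in the spirit of the Alon--Roichman theorem~\cite{AR} and of tensor product expanders~\cite{HH}. Appendix~\ref{app:tf} uses the eigenvalue multiplicity argument familiar from quasirandom groups~\cite{Gow}. The upper bound uses Le Cam's method of nets~\cite{LeC}.

\paragraph{Compression for localization.}
Compression for delay and Doppler estimation is studied in~\cite{CF}, and~\cite{WKW} finds a delay with logarithmically many bits sent from one sensor to the other. In our model both sensors must compress.

\subsection{Paper Organization}
Section~\ref{sec:form} defines the model and Section~\ref{sec:prelim} lists the tools. Section~\ref{sec:main} states the results. Section~\ref{sec:lower} proves the dictionary lower bounds, Section~\ref{sec:protocol} describes the protocol, and Section~\ref{sec:disc} discusses what remains open. Appendices~\ref{app:tf}--\ref{app:upper} contain the remaining proofs.

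\section{Problem Formulation}\label{sec:form}

\subsection{Data Model and Vertical Split}
Let $2\le d_1\le d_2$, and let $(X_1,X_2)\in\R^{d_1}\times\R^{d_2}$ be centered Gaussian with unknown covariance $\Sigma\preceq\sigma^2I$. From $m$ independent copies, Agent~$k$ receives the matrix $\mathbf X_k\in\R^{d_k\times m}$ of its own coordinates. The target is $A=\E[X_2X_1^\top]$.

We normalize $\sigma^2=2$; other values follow by scaling. Then $\|\Sigma-I\|_\op\le1$, so $\|A\|_\op\le1$ and $\|A\|_F\le\sqrt{d_1}$. The lower bounds use only the laws
\[
\gamma_A:=N\!\left(0,\begin{pmatrix}I&A^\top\\A&I\end{pmatrix}\right).
\]

\subsection{Communication Model and Minimax Objective}
Agent~$k$ sends one message $M_k=\mathcal E_k(\mathbf X_k)\in[2^{B_k}]$, where $B_k\ge1$ is an integer. The server outputs $\hat A(M_1,M_2)$. All three parties may share randomness that is independent of the data. For a class $\cA\subset\R^{d_2\times d_1}$, the minimax distortion is
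\[
\MM(\cA):=\inf_{\text{schemes}}\ \sup_{\Sigma\preceq2I,\ A\in\cA}\E\|\hat A-A\|_F .
\]
Our lower bounds therefore also apply to the deterministic schemes and sub-Gaussian laws of~\cite{RYA,TH}. Our upper bound uses both Gaussianity and shared randomness.

\subsection{Structure Model}
\begin{definition}[Metric dimension]
Let $H\ge1$. A class $\cA$ has \emph{metric dimension at most $H$} if, for all $\delta>0$ and $t\ge2$, every $\delta$-separated subset of $\cA$ inside a ball of radius $t\delta$ has at most $t^H$ points. Distances are in the Frobenius norm.
\end{definition}

By the volume bound, a union of $N$ subspaces of dimension at most $h$ has at most $N(2t+1)^h$ such points. Its metric dimension is thus at most $\log N+3h$.

\begin{definition}[Sparsity in a dictionary]
A \emph{dictionary} is a finite set $\cD\subset\R^{d_2\times d_1}$. The class $\cS_\cD(s)$ consists of all linear combinations of at most $s$ members of $\cD$.
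\end{definition}

This class has metric dimension at most $s\log|\cD|+3s$. The model of~\cite{TH} is the case $\cD=\{e_je_i^\top\}$.

\subsection{Notation}
We write $\wedge$ for a minimum, $\log$ for the base-2 logarithm and $\ln$ for the natural one. The letters $c,C$ and the symbols $\lesssim,\asymp$ refer to universal positive constants. Tensors carry the Euclidean norm $\|\cdot\|$. A $d_2\times d_1$ matrix acts on $\R^{d_1\times m}$ by left multiplication, and we use the same letter for this operator. An \emph{isometry} is a matrix $W$ with $W^\top W=I$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Gaussian Analysis}
Let $\He_k$ be the Hermite tensor of order $k$. For a standard Gaussian vector $U$ and $f\in L^2$, put $f^{(k)}=\E[f(U)\He_k(U)]/\sqrt{k!}$. Then $\sum_k\|f^{(k)}\|^2=\E f(U)^2$. If $f$ has bounded derivatives, then $f^{(k)}=\E[\nabla^kf(U)]/\sqrt{k!}$.

\begin{lemma}[\cite{Price,Janson}]\label{lem:gauss}
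Let $U,V$ be jointly Gaussian, each standard, with $\E[VU^\top]=R$.
\begin{enumerate}[label=(\roman*)]
\item (Price.) If $f,g$ are smooth with bounded derivatives and $\|R\|_\op<1$, the derivative of $\E f(U)g(V)$ with respect to $R$ in the direction $\Delta$ is $\E\langle\nabla g(V),\Delta\nabla f(U)\rangle$.
\item (Mehler.) For $f,g\in L^2$, $\ \E f(U)g(V)=\sum_{k\ge0}\langle g^{(k)},R^{\otimes k}f^{(k)}\rangle$.
\item (Hypercontractivity.) If $\|R\|_\op\le\frac12$, then $\E f(U)g(V)\le\|f\|_{3/2}\|g\|_{3/2}$. A polynomial $f$ of degree $j$ satisfies $\|f\|_t\le t^{j/2}\|f\|_2$ for $t\ge2$.
\end{enumerate}
\end{lemma}

\subsection{Concentration Inequalities}
\begin{lemma}[Matrix Hoeffding; {\cite[Theorem~1.3]{Tropp}}, applied to the dilation]\label{lem:mh}
If $Y_1,\dots,Y_n$ are i.i.d.\ $p\times p'$ matrices of operator norm at most $1$, then
\[
\PP\Big(\big\|\tfrac1n\textstyle\sum_iY_i-\E Y_1\big\|_\op\ge t\Big)\le(p+p')e^{-nt^2/32}.
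\]
\end{lemma}

\begin{lemma}[Hanson--Wright; \cite{RV}]\label{lem:hw}
If $z$ has independent centered coordinates with universally bounded sub-Gaussian norms, then
$\PP(|z^\top Tz-\E z^\top Tz|\ge u)\le2\exp\big(-c\,(u^2/\|T\|_F^2\wedge u/\|T\|_\op)\big)$.
\end{lemma}

\begin{lemma}[Sampling without replacement; \cite{Hoef}]\label{lem:chernoff}
The sum of a uniform sample of fixed size, drawn without replacement from numbers in $[0,4]$, is less than half of its mean $\mu$ with probability at most $e^{-\mu/32}$.
\end{lemma}

\subsection{Assouad's Method Along Paths}
For deterministic encoders, let $p_A$ be the law of $(M_1,M_2)$ under $\gamma_A$. Its Fisher information in the direction $\Delta$ is
\[
\cI(A,\Delta):=\sum_{a,a'}\frac{(\partial_\Delta p_A(a,a'))^2}{p_A(a,a')} .
\]
Messages of probability zero are omitted. In the following form of Assouad's lemma, the paths may leave the class.

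\begin{lemma}\label{lem:assouad}
Let $w$ be a random index, and let $A_{w,\theta}\in\cA$, $\theta\in\{\pm1\}^L$, satisfy
$\|A_{w,\theta}-A_{w,\theta'}\|_F^2\ge4\eta^2d_H(\theta,\theta')$, where $d_H$ is Hamming distance. For each $(w,\theta,j)$ let $(A_\phi)_{0\le\phi\le\pi}$ be a smooth path in $\{\|A\|_\op<\frac12\}$ from $A_{w,\theta}$ to the matrix with $\theta_j$ reversed. Suppose that all deterministic encoders satisfy
\[
\E\,\cI(A_\phi,\dot A_\phi)\le\tfrac1{10},
\]
where $\theta,j,\phi$ are uniform and $w,\theta,j,\phi$ are independent. Then $\MM(\cA)\ge\eta\sqrt L/4$, even if the server is told $w$.
\end{lemma}

\begin{proof}
Fix the shared randomness. By Cauchy--Schwarz, the total variation distance between $p_{A_0}$ and $p_{A_\pi}$ is at most $\frac12\int_0^\pi\cI(A_\phi,\dot A_\phi)^{1/2}d\phi$. Its mean is therefore at most $\frac\pi2 10^{-1/2}<\frac12$. Hence every estimator $\hat\theta$ has $\E d_H(\hat\theta,\theta)\ge L/4$. Choose $\hat\theta$ so that $A_{w,\hat\theta}$ is nearest to $\hat A$. Then
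\[
\|\hat A-A_{w,\theta}\|_F\ge\eta\,d_H(\hat\theta,\theta)^{1/2}\ge\eta\,d_H(\hat\theta,\theta)/\sqrt L,
\]
and we take expectations.
\end{proof}

\section{Main Results}\label{sec:main}

\subsection{Lower Bounds}
\begin{theorem}[Product lower bound]\label{thm:lower}
Let $N\ge d_2^5$ and $s\log N\le d_1$. There is a dictionary $\cD$ of at most $N$ matrices such that, for all $m,B_1,B_2$,
\[
\MM(\cS_\cD(s))\ge10^{-3}\left[\sqrt{d_1}\wedge\sqrt{s\log N\cdot\max\Big\{\frac1m,\frac{d_1}{B_1},\frac{d_2}{B_2},\frac{d_1d_2}{B_1B_2}\Big\}}\right].
\]
\end{theorem}

The maximum equals $1/\neff$. Apart from the logarithm, the same behavior is typical already for $s=1$.

\begin{theorem}[Random dictionaries]\label{thm:generic}
Let $d_1=d_2=d$ be even, and let $\cD$ consist of $N\ge d\ln d$ independent Haar orthogonal matrices. With probability at least $1-d^{-2}$, for all $m,B_1,B_2$,
\[
\MM(\cS_\cD(1))\ge\tfrac1{256}\sqrt{d\wedge1/\neff}.
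\]
This holds even if the server is told the cross-covariance up to sign.
\end{theorem}

For explicit examples, let $q$ be an odd prime and $d_1=d_2=d=2q$. Identify $\R^d$ with the signals $x:\mathbb Z_q\to\mathbb C$, and put $\omega=e^{2\pi\mathrm i/q}$. Let $\cW_\kappa$ be the class of maps
\begin{equation}\label{eq:tf}
(Ax)(t)=z\,\omega^{f(t)}x(t-t_0),\qquad z\in\mathbb C,\quad t_0\in\mathbb Z_q,\quad f\in\mathbb Z_q[t],\quad \deg f\le\kappa .
\end{equation}
Thus $\cW_1$ describes an unknown gain, delay and Doppler shift. These matrices have at most $2d$ nonzero entries. The class is a union of $q^{\kappa+1}$ planes, so its metric dimension is $O(\kappa\log d)$.

\begin{theorem}[Delay and Doppler]\label{thm:tf}
For all sufficiently large $d=2q$ and all $m$:
\begin{enumerate}[label=(\alph*)]
\item if $B_1,B_2\le2^{\frac12\sqrt{\log d}}$, then $\MM(\cW_1)\ge\sqrt d/16$;
\item if $B_1,B_2\le d^{1/6}/4$, then $\MM(\cW_{\lceil\log d\rceil})\ge\sqrt d/16$.
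\end{enumerate}
\end{theorem}

\subsection{Achievability of Bounds}
\begin{theorem}[Achievability for every structure]\label{thm:upper}
If $\cA$ has metric dimension at most $H$, then for all $m,B_1,B_2$,
\[
\MM(\cA)\le C\sqrt{d_1\wedge H/\neff}.
\]
If $d_1=d_2$ and all members of $\cA$ are block diagonal with $2\times2$ blocks in one orthonormal basis, then $\neff$ can be replaced by $\ncut$.
\end{theorem}

\begin{corollary}[The product law]\label{cor:law}
Let $5\log d_2+4\le H\le d_1$. Over the classes of metric dimension at most $H$,
\[
\sup_\cA\MM(\cA)\asymp\sqrt{d_1\wedge H/\neff}.
\]
For $0<\varepsilon<c\sqrt{d_1}$, the following conditions are therefore necessary and, with larger constants, sufficient for distortion $\varepsilon$ to be achievable on every such class:
\[
m\gtrsim\frac H{\varepsilon^2},\qquad B_k\gtrsim\frac{d_kH}{\varepsilon^2}\quad(k=1,2),\qquad B_1B_2\gtrsim\frac{d_1d_2H}{\varepsilon^2}.
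\]
\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm:upper} with Theorem~\ref{thm:lower} for $s=1$ and $N=2^{\lfloor H\rfloor-3}$.
\end{proof}

\begin{remark}[The size of the gap]
Take $d_1=d_2=d$, enough samples, and distortion $\delta\sqrt d$ for a small constant $\delta$. The theorems give the following numbers of bits per constrained agent.
\begin{center}
\begin{tabular}{@{}llll@{}}
\toprule
& One agent & \multicolumn{2}{l}{Both constrained, $B_1=B_2$}\\
Class & constrained & Lower bound & Upper bound\\
\midrule
Delay only, or Doppler only & $O(\log d)$ & & $O(\log d)$\\
Delay and Doppler, $\cW_1$ & $O(\log d)$ & $2^{\frac12\sqrt{\log d}}$ & $O(\sqrt{d\log d})$\\
$\cW_{\lceil\log d\rceil}$ & $O(\log^2d)$ & $\Omega(d^{1/6})$ & $O(\sqrt d\,\log d)$\\
Random dictionary, $N=d^2$, $s=1$ & $O(\log d)$ & $\Omega(\sqrt d)$ & $O(\sqrt{d\log d})$\\
Theorem~\ref{thm:lower}, $N=d^5$, $s=1$ & $O(\log d)$ & $\Omega(\sqrt{d\log d})$ & $O(\sqrt{d\log d})$\\
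\bottomrule
\end{tabular}
\end{center}
The first row uses the block diagonal case, in the Fourier basis for delays. No cut bound can exceed the first column of numbers.
\end{remark}

If $\ncut\ge1$, then $\neff=\ncut$. Dense and entrywise sparse matrices cannot be estimated from a small fraction of a sample, which is why the product term does not appear in~\cite{RYA,TH}. At high accuracy the old rule also extends to the usual structures.

\begin{corollary}[Classical structures]\label{cor:classical}
Let $d_1=d_2=d$ and $1\le r\le d$. Put $h=d$ for Toeplitz matrices. Put $h=rd$ for matrices supported on $|i-j|<r$, for matrices of rank at most $r$, and for matrices with at most $r$ nonzero columns. In each case $\MM\asymp\sqrt{h/\ncut}$ whenever $\ncut\ge h$.
\end{corollary}

\section{Proof of Lower Bounds}\label{sec:lower}

\subsection{Proof Architecture}\label{sec:arch}
The proofs in~\cite{RYA,TH} bound the information about $A$ by the dependence $I(M_1;M_2\mid A)$ between the messages. This dependence is not small in our problems. The statistics $\langle X_1^{(1)},X_1^{(2)}\rangle$ and $\langle X_2^{(1)},X_2^{(2)}\rangle$, formed from two samples, have correlation $\|A\|_F^2/\sqrt{d_1d_2}$. When $A$ is $\rho$ times an orthogonal matrix, this equals $\rho^2$ in every dimension.

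We therefore never compare $A$ with $0$. We reverse the sign of a block of $A$ by \emph{rotating} it, which keeps the singular values fixed. The proof then has three parts.
\begin{center}
\begin{tabular}{@{}ll@{}}
\toprule
Section & Statement\\
\midrule
\ref{sec:two} & Fisher information is at most a bilinear form in the two encoders\\
\ref{sec:sample} & Polynomially many random paths estimate this form for all encoders\\
\ref{sec:family} & Along a uniformly random path the form is $O(\rho^2B_1B_2/(Ld_2))$\\
\bottomrule
\end{tabular}
\end{center}

\subsection{A Two-Sided Fisher Information Inequality}\label{sec:two}
Fix deterministic encoders, and let $\xi\in\R^{d_1\times m}$ be standard Gaussian. For each message $a$ of Agent~1 and each $u\in\R^{d_1\times m}$, define
\[
F_a(u)=\PP\Big(\mathcal E_1\Big(\frac{u+\xi}{\sqrt2}\Big)=a\Big),\qquad
\alpha_a=\nabla\ln F_a,\qquad
P(u)=\sum_aF_a(u)\,\alpha_a(u)\otimes\alpha_a(u).
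\]
Each $F_a$ is positive and smooth, with bounded derivatives. We regard $P(u)$ as an operator on $\R^{d_1\times m}$. Define $G_{a'}$, $\beta_{a'}$ and $Q$ in the same way for Agent~2. Let $P^{(k)}$ and $Q^{(k)}$ be the Hermite coefficients, taken entrywise. They are tensors of order $k+2$, whose first two slots are the matrix indices.

For $\|A\|_\op<\frac12$, let $(U,V)$ consist of $m$ independent samples from $\gamma_{2A}$, and set
\[
\Psi(A,\Delta):=\E\tr\big[Q(V)\,\Delta\,P(U)\,\Delta^\top\big].
\]

\begin{theorem}[Two-sided inequality]\label{thm:twosided}
At every point, $0\preceq P,Q\preceq I$, $\tr P\le2B_1$ and $\tr Q\le2B_2$. For $\|A\|_\op<\frac12$,
\begin{equation}\label{eq:two}
\cI(A,\Delta)\le4\Psi(A,\Delta)=4\sum_{k\ge0}\big\langle Q^{(k)},\big(\Delta^{\otimes2}\otimes(2A)^{\otimes k}\big)P^{(k)}\big\rangle .
\end{equation}
Moreover,
\begin{equation}\label{eq:parseval}
\sum_{k\ge0}\|Q^{(k)}\|\,\|P^{(k)}\|\le2\sqrt{B_1B_2}.
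\end{equation}
\end{theorem}

\begin{proof}
Fix $u$ and let $M=\mathcal E_1((u+\xi)/\sqrt2)$. Differentiating the Gaussian density gives $\alpha_a(u)=\E[\xi\mid M=a]$. So $P(u)$ is the covariance of $\E[\xi\mid M]$, which is at most $I$. By Jensen's inequality,
\[
e^{\|\alpha_a\|^2}\le\E\big[e^{\langle\alpha_a,\xi\rangle}\mid M=a\big]\le e^{\|\alpha_a\|^2/2}/F_a .
\]
Thus $\tr P\le2\sum_aF_a\ln(1/F_a)\le2B_1$. It follows that $\sum_k\|P^{(k)}\|^2=\E\|P(U)\|_F^2\le2B_1$. The same holds for $Q$, and Cauchy--Schwarz gives~\eqref{eq:parseval}.

Realize the data as $\mathbf X_1=(U+\xi)/\sqrt2$ and $\mathbf X_2=(V+\xi')/\sqrt2$, with fresh independent standard Gaussians $\xi,\xi'$. Given $(U,V)$ the messages are independent, so $p_A(a,a')=\E F_a(U)G_{a'}(V)$. Price's formula gives
\[
\partial_\Delta p_A(a,a')=2\,\E\big[F_a(U)G_{a'}(V)\,\langle\beta_{a'}(V),\Delta\alpha_a(U)\rangle\big].
\]
Write $\alpha=\alpha_{M_1}(U)$ and $\beta=\beta_{M_2}(V)$. The display says that the score is $2\,\E[\langle\beta,\Delta\alpha\rangle\mid M_1,M_2]$. By conditional independence,
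\begin{equation}\label{eq:psi}
\E\langle\beta,\Delta\alpha\rangle^2=\Psi(A,\Delta).
\end{equation}
Jensen's inequality now gives $\cI\le4\Psi$. The series in~\eqref{eq:two} is Mehler's formula applied to the entries of $P$ and $Q$.
\end{proof}

\begin{corollary}[Cut bounds]\label{cor:cut}
For a random pair $(A,\Delta)$ with $\|A\|_\op<\frac12$,
\[
\E\,\cI(A,\Delta)\le 8B_1\|\E\Delta^\top\Delta\|_\op\ \wedge\ 8B_2\|\E\Delta\Delta^\top\|_\op\ \wedge\ 4m\,\E\|\Delta\|_F^2 .
\]
\end{corollary}

\begin{proof}
Since $Q\preceq I$, we have $\Psi(A,\Delta)\le\tr(\Delta^\top\Delta\,\E P(U))$, and $\E P(U)$ does not depend on $A$. This gives the first bound, and the second is symmetric. For the third, the uncompressed data have Fisher information $\frac m2\|\Sigma^{-1/2}\dot\Sigma\Sigma^{-1/2}\|_F^2$, where $\Sigma\succeq I/2$ and $\|\dot\Sigma\|_F^2=2\|\Delta\|_F^2$.
\end{proof}

\subsection{A Sampling Lemma for All Encoders}\label{sec:sample}
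The encoders are chosen after the class and act on arbitrarily many samples, so we cannot take a union bound over them. However, $(A,\Delta)$ enters~\eqref{eq:two} only through matrices whose sizes do not depend on $m$.

\begin{lemma}\label{lem:sample}
Let $w$ and $\zeta$ be independent. Let $A(w,\zeta)$ and $\Delta(w,\zeta)$ be $d_2\times d_1$ matrices of operator norm at most $1$, and put
\[
\Psi_\rho(w)=\E_\zeta\Psi\big(\rho A(w,\zeta),\rho\Delta(w,\zeta)\big).
\]
Let $w_1,\dots,w_{N_0}$ be independent copies of $w$. With probability at least $1-d_2^{-2}$, for all $0<\rho\le\frac14$, all $m,B_1,B_2$ and all encoders,
\begin{equation}\label{eq:sample}
\frac1{N_0}\sum_i\Psi_\rho(w_i)\le\E\Psi_\rho(w)+28\rho^2\sqrt{\frac{B_1B_2\ln d_2}{N_0}} .
\end{equation}
\end{lemma}

\begin{proof}
The $d_2^{k+2}\times d_1^{k+2}$ matrix $Y_k(w)=\E_\zeta[\Delta^{\otimes2}\otimes A^{\otimes k}]$ has operator norm at most $1$. Let $t_k^2=96(k+2)\ln d_2/N_0$. By Lemma~\ref{lem:mh},
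\[
\Big\|\frac1{N_0}\sum_iY_k(w_i)-\E Y_k(w)\Big\|_\op\le t_k\qquad\text{for all }k\ge0,
\]
except with probability at most $\sum_k2d_2^{-2(k+2)}\le d_2^{-2}$. This event involves neither $\rho$ nor the encoders. Tensoring with the identity on the sample indices does not change operator norms. By~\eqref{eq:two}, the sampling error is therefore at most
\[
\rho^2\sum_k2^{-k}t_k\|Q^{(k)}\|\,\|P^{(k)}\|.
\]
Now use $2^{-k}t_k\le t_0\le14\sqrt{\ln d_2/N_0}$ and~\eqref{eq:parseval}.
\end{proof}

\subsection{The Hypothesis Family}\label{sec:family}
Let $1\le L\le d_1/2$ and $b=2\lfloor d_1/(2L)\rfloor$, so that $d_1/2\le bL\le d_1$. Choose $L$ disjoint blocks of $b$ coordinates in $\R^{d_1}$, with projections $\Pi_1,\dots,\Pi_L$. Since $b$ is even, there are skew-symmetric matrices $J_j$ with $J_j^2=-\Pi_j$. For $\theta\in\{\pm1\}^L$, let $D_\theta$ multiply block $j$ by $\theta_j$ and fix the remaining coordinates.

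A \emph{seed} is a pair $w=(W,R)$, where $W$ is a uniformly random $d_2\times d_1$ isometry and $R$ is an independent Haar orthogonal $d_1\times d_1$ matrix. The hypotheses are
\[
A_{w,\theta}=\rho\,WD_\theta R,\qquad\text{so that}\qquad\|A_{w,\theta}-A_{w,\theta'}\|_F^2=4\rho^2b\,d_H(\theta,\theta').
\]
For uniform $\zeta=(\theta,j,\phi)\in\{\pm1\}^L\times[L]\times[0,\pi]$, put
\begin{equation}\label{eq:path}
A(w,\zeta)=WD_\theta e^{\phi J_j}R,\qquad\Delta(w,\zeta)=\partial_\phi A=AK,\qquad K=R^\top J_jR .
\end{equation}
Since $e^{\pi J_j}=I-2\Pi_j$, the path $\rho A(w,\zeta)$ reverses $\theta_j$.

\begin{lemma}\label{lem:haar}
For $\rho\le\frac14$ and any fixed encoders, $\ \E\Psi_\rho(w)\le16\rho^2B_1B_2/(Ld_2)$.
\end{lemma}

\begin{proof}
Given $(R,\zeta)$, the matrix $A$ in~\eqref{eq:path} is a uniformly random isometry. Hence $A$ is independent of $K$. Generate $(U,V,\alpha,\beta)$ from $\rho A$ as in the proof of Theorem~\ref{thm:twosided}. Then $K$ is independent of $(A,\alpha,\beta)$, and by~\eqref{eq:psi},
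\[
\E\Psi_\rho(w)=\rho^2\,\E\langle K,Z\rangle^2,\qquad Z=A^\top\beta\alpha^\top\in\R^{d_1\times d_1}.
\]
The matrix $K$ is skew-symmetric with $\|K\|_F^2=b$, and its law is invariant under conjugation by signed permutations. Its entries above the diagonal are thus uncorrelated, with second moment $b/(d_1(d_1-1))$. Therefore
\[
\E_K\langle K,Z\rangle^2\le\frac{2b}{d_1(d_1-1)}\|Z\|_F^2\le\frac4{Ld_1}\|A^\top\beta\|^2\|\alpha\|^2 .
\]
Given $(A,U,V)$, the mean of $\|A^\top\beta\|^2\|\alpha\|^2$ is $\tr(AA^\top Q(V))\tr P(U)$, and $\tr P(U)\le2B_1$. Finally, $V$ is independent of $A$ and $\E AA^\top=(d_1/d_2)I$. So $\E\tr(AA^\top Q(V))\le2B_2d_1/d_2$, and the lemma follows.
\end{proof}

\subsection{Assembly of the Bounds}
\begin{proposition}\label{prop:main}
Let $N_0\ge Ld_2\ln d_2$. Suppose that the seeds $w_i=(W_i,R_i)$, $i\le N_0$, satisfy the conclusion of Lemma~\ref{lem:sample} for the paths~\eqref{eq:path}, and that
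\begin{equation}\label{eq:iso}
\frac1{N_0}\sum_iW_iW_i^\top\preceq\frac{2d_1}{d_2}I .
\end{equation}
If $\cA$ contains all multiples of all the matrices $W_iD_\theta R_i$, then $\MM(\cA)\ge\frac1{256}\sqrt{d_1\wedge L/\neff}$, even if the server is told $i$.
\end{proposition}

\begin{proof}
Let $c_0=1/2000$ and
\[
\rho^2=c_0\Big(1\wedge\frac L{d_1\neff}\Big).
\]
Let $\bar\cI$ be the mean of $\cI(\rho A,\rho\Delta)$ over $\zeta$ and a seed chosen uniformly from the list.

Suppose first that $\neff=\ncut$. In~\eqref{eq:path} we have $\Delta^\top\Delta=R^\top\Pi_jR$, $\Delta\Delta^\top=W\Pi_jW^\top$ and $\|\Delta\|_F^2=b$. Also $\E_j\Pi_j\preceq I/L$. Corollary~\ref{cor:cut} and~\eqref{eq:iso} give
\[
\bar\cI\le\frac{\rho^2d_1}L\Big(\frac{8B_1}{d_1}\wedge\frac{16B_2}{d_2}\wedge4m\Big)\le16c_0 .
\]

Otherwise $\rho^2=c_0(1\wedge x)$ with $x=Ld_2/(B_1B_2)$. In particular, $\rho^2\le c_0x$ and $\rho^2\le c_0\sqrt x$. Theorem~\ref{thm:twosided}, \eqref{eq:sample} and Lemma~\ref{lem:haar} give
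\[
\bar\cI\le\frac{64\rho^2}x+112\rho^2\sqrt{\frac{B_1B_2\ln d_2}{N_0}}
\le64c_0+112c_0\sqrt{\frac{Ld_2\ln d_2}{N_0}}\le176c_0 .
\]
In both cases $\bar\cI\le\frac1{10}$. Lemma~\ref{lem:assouad} with $\eta=\rho\sqrt b$ yields $\MM(\cA)\ge\rho\sqrt{d_1/2}\,/4$, which implies the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $\ell=\lfloor\frac15\log N\rfloor$, $L=s\ell$ and $N_0=d_2^3$. Then $\frac1{10}s\log N\le L\le d_1/5$ and $N_0\ge Ld_2\ln d_2$. The hypotheses give $d_1\ge5\log d_1$, so $d_1>20$. By Lemma~\ref{lem:mh}, \eqref{eq:iso} fails with probability at most $2d_2e^{-d_2d_1^2/32}<\frac12$. Hence seeds as in Proposition~\ref{prop:main} exist.

Divide the $L$ blocks into $s$ groups of $\ell$ blocks, and add the leftover coordinates to the first group. Let $\Pi^{(t)}$ be the projection onto group $t$, and let $\cD$ consist of all the matrices $W_iD_\theta\Pi^{(t)}R_i$. There are at most $N_0s2^\ell\le d_2^4N^{1/5}\le N$ of them. Each $W_iD_\theta R_i$ is a sum of $s$ members of $\cD$, so the proposition applies to $\cS_\cD(s)$.
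\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
Take $L=1$ and $N_0=N$. Then $b=d$ and $D_\theta=\pm I$, and~\eqref{eq:iso} holds automatically. The products $W_iR_i$ are independent Haar matrices, so they realize $\cD$. Apply Lemma~\ref{lem:sample} and Proposition~\ref{prop:main}.
\end{proof}

\section{Achievability Protocol and Proof Sketch}\label{sec:protocol}
The estimate $\hat A=0$ has error at most $\sqrt{d_1}$. This proves Theorem~\ref{thm:upper} if some $B_k<16$, because then $H/\ncut\ge d_1/16$. Otherwise let $b_k=\lfloor B_k/8\rfloor\ge2$.

\subsubsection*{Step 1: Subsampling}
Put
\[
r_k=b_k\wedge d_k,\qquad n=m\wedge\lfloor b_1/r_1\rfloor\wedge\lfloor b_2/r_2\rfloor,\qquad p=\frac{r_1r_2}{d_1d_2}.
\]
Draw independent uniform sets $S_k\subset[d_k]$ of size $r_k$ from the shared randomness. Agent~$k$ keeps these coordinates of its first $n$ samples, at most $b_k$ numbers in all. We have
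\begin{equation}\label{eq:np}
np\gtrsim\neff,\qquad\text{and}\qquad n=1\ \text{ whenever }p<1 .
\end{equation}
Indeed, if both $b_k\ge d_k$, then $p=1$ and $n\gtrsim\ncut$. If $b_k<d_k$ for exactly one $k$, then $n=1$ and $p=b_k/d_k$. If this holds for both, then $n=1$ and $p=b_1b_2/(d_1d_2)$.

In the block diagonal case, put $r_1=r_2=r=2\lfloor(b_1\wedge b_2\wedge d_1)/2\rfloor$ and define $n$ as before. Both agents use the \emph{same} $r/2$ uniformly chosen blocks, and $p=r/d_1$. Then~\eqref{eq:np} holds with $\ncut$ in place of $\neff$.

\subsubsection*{Step 2: Dithered Quantization}
For each retained number $x$, draw a shared $z$ uniformly from $[-\frac12,\frac12]$. The agent rounds $x+z$ to the nearest integer and writes it in signed unary, using at most $|x|+3$ bits. The server subtracts $z$. The resulting errors are independent, uniform on $[-\frac12,\frac12]$, and independent of the data~\cite{GS}. If the total length exceeds $7b_k$, the agent raises a one-bit error flag and the server outputs $0$.

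\subsubsection*{Step 3: Server Reconstruction}
Let $\hat Y$ be the empirical cross-covariance of the $n$ reconstructed samples, and write $A_S$ for the submatrix of $A$ on $S_2\times S_1$. Put $\delta^2=C_1H/(np)$ for a large constant $C_1$. Let $\mathcal N$ be a maximal $\delta$-separated subset of $\{A\in\cA:\|A\|_\op\le1\}$. The server outputs
\[
\hat A\in\operatorname*{arg\,min}_{A'\in\mathcal N}\|\hat Y-A'_S\|_F .
\]

\begin{remark}
The difference of two candidates has operator norm at most $2$. If its Frobenius norm is large, its mass is spread over many rows and columns, so the sampled submatrix retains a fraction of order $p$ of it. Appendix~\ref{app:upper} turns this into the bound $\E\|\hat A-A\|_F\lesssim\delta$.
\end{remark}

\section{Discussion}\label{sec:disc}
Over the range of Corollary~\ref{cor:law}, a structure of metric dimension $H$ can always be learned as if from $\neff$ samples, and no better guarantee holds for all structures. With equal dimensions and budgets, the worst-case cost of distortion $\varepsilon$ is of order $dH/\varepsilon^2+d\sqrt H/\varepsilon$ bits per agent. The first term is the rule of~\cite{RYA,TH}. The second is the additional cost of having both agents compress at once.

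\paragraph{Open problems.}
\emph{Delay and Doppler.} Our bounds for $\cW_1$ are far apart. We do not know whether its cost is polynomial in $d$.

\emph{A formula for each class.} Block diagonal classes attain $\ncut$, while typical dictionaries attain only $\neff$. It would be interesting to find a quantity that locates a given class between these two.

\emph{Beyond Gaussian data.} Our protocol may use only part of one sample and relies on concentration within it. We have not determined the corresponding rate for general sub-Gaussian laws.

\appendix
\section{Lower Bounds for Delay and Doppler}\label{app:tf}
Let $B\ge1$ be an upper bound on both budgets, and let $J$ be multiplication by $\mathrm i$ on $\mathbb C^q=\R^d$. In both parts of Theorem~\ref{thm:tf} we apply Lemma~\ref{lem:assouad} with $L=1$ and $\eta=\sqrt d/4$. The hypotheses are $\pm g/4$, where $g$ is a map~\eqref{eq:tf} with $z=1$ and with $t_0$ and all coefficients of $f$ uniform. It suffices to find paths with $\E\,\cI\le\frac1{10}$.

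For $\kappa=1$, the map $g$ is uniform in the Heisenberg group $\mathsf G$ of order $q^3$. This group has many more invariant tensors than the orthogonal group, so the argument of Section~\ref{sec:sample} does not apply. We use instead the fact that $P$ and $Q$ are built from gradients, which forces symmetries on their Hermite coefficients.

\subsection{Splitting the Hermite Coefficients}
Call a tensor of order $r$ \emph{split} if it has the form $x\otimes x'$, where $x$ is a symmetric tensor on a set of slots containing slot $1$ but not slot $2$, and $x'$ occupies the other slots.

\begin{lemma}\label{lem:split}
Let $r=k+2$. Each of $P^{(k)}$ and $Q^{(k)}$ is the expectation of a finite sum of split tensors with $\sum\|x\|\,\|x'\|\le(120r^6B)^{r/2}$.
\end{lemma}

\begin{proof}
Fix $u$, let $M$ be as in the proof of Theorem~\ref{thm:twosided}, and put $\ell_a=2+\ln(1/F_a(u))$. We have $\nabla^jF_a/F_a=\E[\He_j(\xi)\mid M=a]$. For a unit tensor $T$, the polynomial $h=\langle T,\He_j(\xi)\rangle$ has $\|h\|_2\le\sqrt{j!}$. H\"older's inequality and hypercontractivity give
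\[
\E\big[|h|\mid M=a\big]\le F_a^{-1/\ell_a}\|h\|_{\ell_a}\le e\,(j\ell_a)^{j/2}.
\]
Hence $\|\nabla^jF_a\|\le eF_a(j\ell_a)^{j/2}$.

Let $\psi_a=\sqrt{F_a}$. By Fa\`a di Bruno's formula, $\nabla^j\psi_a/\psi_a$ is a sum over the at most $j^j$ partitions of the slots. Each term is a tensor product of tensors $\nabla^iF_a/F_a$, with a coefficient of absolute value at most $j^j$. Thus
\[
\|\nabla^j\psi_a\|^2\le F_a(e^2j^5\ell_a)^j.
\]
There are at most $2^B$ messages, so $\PP(\ell_M>2+B+t)\le e^{-t}$. This gives $\E\ell_M^j\le(2+B+j)^j\le(4jB)^j$, and therefore
\begin{equation}\label{eq:deriv}
\sum_a\|\nabla^j\psi_a(u)\|^2\le(30j^6B)^j\qquad\text{for all $u$ and all }j\ge1 .
\end{equation}

Now $P=4\sum_a\nabla\psi_a\otimes\nabla\psi_a$. The product rule writes $\nabla^kP$ as a sum, over the $2^k$ ways of distributing the derivatives, of terms $4\sum_a\nabla^j\psi_a\otimes\nabla^{r-j}\psi_a$. These tensors are split, because higher derivatives are symmetric. By~\eqref{eq:deriv} and Cauchy--Schwarz, their total weight is at most $4\cdot2^k(30r^6B)^{r/2}=(120r^6B)^{r/2}$. In particular $P$ has bounded derivatives, so $P^{(k)}=\E\nabla^kP(U)/\sqrt{k!}$. The same argument applies to $Q$.
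\end{proof}

\subsection{Averaging Over the Heisenberg Group}
In this appendix, $J_i$ denotes $J$ acting in slot $i$, and $g$ acts on a tensor in all of its slots. Note that $g$ commutes with every $J_i$.

\begin{lemma}\label{lem:four}
If $x\otimes x'$ and $y\otimes y'$ are split tensors of order $r<q$, then
\[
\big|\E_{g\in\mathsf G}\langle y\otimes y',J_1\,g(x\otimes x')\rangle\big|\le2q^{-1/2}\|x\|\,\|x'\|\,\|y\|\,\|y'\| .
\]
\end{lemma}

\begin{proof}
Normalize all four tensors and complexify the underlying real spaces. On the tensors with slot set $I$, the operator $J_I=\sum_{i\in I}J_i$ has eigenvalues $\mathrm i\nu$, with $\nu$ an integer and $|\nu|\le|I|<q$. Call its kernel the \emph{neutral} part and its range the \emph{charged} part.

The center of $\mathsf G$ is generated by $e^{2\pi J/q}$, which acts on the eigenspace for $\nu$ as $\omega^\nu$. On the neutral part, $\mathsf G$ therefore acts through its abelian quotient, as a sum of characters. On an invariant subspace where this generator acts as $\omega^\nu\ne1$, the unit shift and the unit modulation commute up to the factor $\omega^{\pm\nu}$. Taking determinants shows that $q$ divides the dimension of the subspace. So every nonzero invariant subspace of the charged part has dimension at least $q$. Applying this to eigenspaces gives the following fact.
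\begin{quote}
($*$) If $T\succeq0$ commutes with $\mathsf G$ and has charged range, then $\|T\|_\op\le\tr T/q$.
\end{quote}

Write $x=x_{\rm ch}+\sum_\chi x_\chi$, where $x_{\rm ch}$ is charged, $x_\chi$ is neutral, and $gx_\chi=\chi(g)x_\chi$. Decompose $x'$ in the same way. A product of a neutral and a charged tensor averages to zero over the center. Hence
\begin{equation}\label{eq:avg}
\E_g\,g(x\otimes x')=\E_g\,g(x_{\rm ch}\otimes x'_{\rm ch})+\sum_\chi x_\chi\otimes x'_{\bar\chi}.
\end{equation}

\emph{The charged term.} Applying ($*$) to $\E_g(gx_{\rm ch})(gx_{\rm ch})^*$ gives $\E_g|\langle x_{\rm ch},gx_{\rm ch}\rangle|^2\le1/q$, and likewise for $x'_{\rm ch}$. The first term of~\eqref{eq:avg} has squared norm $\E_g\langle x_{\rm ch},gx_{\rm ch}\rangle\langle x'_{\rm ch},gx'_{\rm ch}\rangle\le1/q$. It therefore contributes at most $q^{-1/2}$.

\emph{The neutral terms.} Let $S$ and $S'$ be the slot sets of $x$ and $y$, and put $I=S\cap S'$, which contains slot $1$. Both $x_\chi$ and $y$ are symmetric. So $\langle y\otimes y',J_i(x_\chi\otimes x'_{\bar\chi})\rangle$ takes the same value for every $i\in I$. Averaging over $i$, this value is
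\begin{equation}\label{eq:cycle}
\langle y\otimes y',Z\otimes x'_{\bar\chi}\rangle,\qquad Z=J_Ix_\chi/|I| .
\end{equation}
Regard $Z$ as a matrix whose rows correspond to the slots $I$ and whose columns correspond to $S\setminus I$. Its range is charged and $\|Z\|_F\le\|x_\chi\|$. Since $gZ=\chi(g)Z$ as tensors, $ZZ^*$ commutes with $\mathsf G$. By ($*$), $\|Z\|_\op\le q^{-1/2}\|x_\chi\|$.

Group the slots into the four sets $S\cap S'$, $S\setminus S'$, $(S\cup S')^c$ and $S'\setminus S$. Then~\eqref{eq:cycle} is the trace of the matrix product $Z\,y'\,x'_{\bar\chi}\,y$. Its absolute value is at most $\|Z\|_\op\|x'_{\bar\chi}\|\le q^{-1/2}\|x_\chi\|\,\|x'_{\bar\chi}\|$. By Cauchy--Schwarz, the sum over $\chi$ is at most $q^{-1/2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tf}(a)}
Use the path $A_\phi=\frac14ge^{\phi J}$, for which $\dot A_\phi=JA_\phi$. By~\eqref{eq:two},
\[
\E_g\,\cI(A_\phi,\dot A_\phi)\le\frac14\sum_k2^{-k}e_k,\qquad
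e_k=\E_g\big\langle Q^{(k)},J_1J_2(ge^{\phi J})^{\otimes(k+2)}P^{(k)}\big\rangle .
\]
By~\eqref{eq:parseval}, $|e_k|\le2B$. The operator $J_2(e^{\phi J})^{\otimes(k+2)}$ commutes with $g$ and maps split tensors to split tensors of the same norm. So Lemmas~\ref{lem:split} and~\ref{lem:four} give
\[
|e_k|\le2q^{-1/2}\big(120(k+2)^6B\big)^{k+2}\qquad\text{for }k+2<q .
\]
Take $B=2^{\frac12\sqrt{\log d}}$ and $r_0=\lceil\log B\rceil+6$. Use the second bound for $k\le r_0-2$ and the first for larger $k$. This yields
\[
\E\,\cI\le q^{-1/2}(120r_0^6B)^{r_0}+2B\,2^{-r_0}\le d^{-1/4+o(1)}+\tfrac1{32},
\]
which is less than $\frac1{10}$ for large $d$.\qed

\subsection{Proof of Theorem~\ref{thm:tf}(b)}
Let $\kappa=\lceil\log d\rceil$, so that $\kappa+1<q$ for large $d$. Draw independent uniform signs $\epsilon_t$, $t\in\mathbb Z_q$, and include them in the index $w$. Let $J^\epsilon$ multiply coordinate $t$ by $\mathrm i\epsilon_t$. Use the path $A_\phi=\frac14e^{\phi J^\epsilon}g$, for which $\dot A_\phi=J^\epsilon A_\phi$.

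Any $\kappa+1$ of the values $f(t)$ are independent and uniform in $\mathbb Z_q$. For $k<\kappa$, the mean of $\dot A_\phi^{\otimes2}\otimes A_\phi^{\otimes k}$ is therefore unchanged if the phases $\omega^{f(t)}$ are replaced by independent uniform points of the unit circle. By~\eqref{eq:two} and~\eqref{eq:parseval}, this replacement changes $\E\Psi$ by at most $B2^{-\kappa}/4$.

After the replacement, $A_\phi$ is independent of $\epsilon$. Let $P_t$ and $Q_t$ be the traces of the diagonal blocks of $P$ and $Q$ that belong to coordinate $t$ of all the samples. They are nonnegative, and $\sum_tP_t$ and $\sum_tQ_t$ are at most $2B$. Averaging~\eqref{eq:psi} over $\epsilon$ removes the cross terms between coordinates. Hypercontractivity and the uniformity of $t_0$ then give
\[
\E\Psi\le\frac1{16}\,\E\sum_tQ_t(V)P_{t-t_0}(U)\le\frac1{16q}\sum_t\|Q_t\|_{3/2}\sum_t\|P_t\|_{3/2}.
\]
Since $\|P_t\|_{3/2}\le(2B)^{1/3}(\E P_t)^{2/3}$, concavity gives $\sum_t\|P_t\|_{3/2}\le2Bq^{1/3}$, and likewise for $Q$. For the original phases we conclude that
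\[
\E\,\cI\le B^2q^{-1/3}+B2^{-\kappa}.
\]
With $B=d^{1/6}/4$ this is $2^{1/3}/16+o(1)$, which is less than $\frac1{10}$ for large $d$.\qed

\section{Rates for Classical Structures}\label{app:classical}
We prove Corollary~\ref{cor:classical}. The Toeplitz and banded classes are subspaces of dimension $O(h)$. The column-sparse class is a union of $\binom dr$ subspaces of dimension $h$. Differences of matrices of rank at most $r$ have rank at most $2r$, and those of unit norm have a $\delta$-net of size $(9/\delta)^{2r(2d+1)}$~\cite[Lemma~3.1]{CP}. So all four classes have metric dimension $O(h)$. Since $\ncut\ge1$, Theorem~\ref{thm:upper} gives the upper bound.

For the lower bound, choose orthonormal matrices $\Delta_1,\dots,\Delta_L$ whose span lies in the class, with $h/2\le L\le h$, as follows.
\begin{itemize}
\item For Toeplitz matrices, take the normalized diagonals with $0\le i-j\le d/2$.
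\item For banded matrices, take the entries with $0\le i-j<r$.
\item For the other two classes, take the entries in a uniformly random set $w$ of $r$ columns.
\end{itemize}
In each case, a uniformly chosen $\Delta_j$ satisfies $\E\Delta_j^\top\Delta_j\preceq2I/d$ and $\E\Delta_j\Delta_j^\top\preceq2I/d$.

Use the hypotheses $\eta\sum_j\theta_j\Delta_j$ with $\eta^2=1/(160\ncut)$. They have norm less than $\frac12$ because $L\le\ncut$. Form paths by replacing $\theta_j$ with $\theta_j\cos\phi$. Corollary~\ref{cor:cut} gives $\E\,\cI\le16\eta^2\ncut=\frac1{10}$, and Lemma~\ref{lem:assouad} completes the proof.\qed

\section{Proof of the Achievability Theorem}\label{app:upper}
By~\eqref{eq:np}, it suffices to show that the protocol of Section~\ref{sec:protocol} has distortion $O(\delta+\ncut^{-1/2})$.

\paragraph{Error flags.}
The vector $x$ retained by Agent~$k$ has at most $b_k$ coordinates and covariance at most $2I$. Since $\PP(\chi^2_{b_k}>8b_k)\le e^{-b_k}$, we have $\|x\|_1\le\sqrt{b_k}\|x\|_2\le4b_k$ with probability at least $1-e^{-b_k}$. On this event the code has length at most $7b_k$. The flags thus add at most
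\[
\sqrt{d_1}\sum_ke^{-b_k}\le\sum_k\sqrt{d_k/b_k}\lesssim\ncut^{-1/2}
\]
to the distortion. It remains to analyze the estimator computed with no length limit.

\paragraph{Noise.}
Let $Z=\hat Y-A_S$. Given $S_1$ and $S_2$, each reconstructed sample is the image of independent standard Gaussian and uniform coordinates under a linear map of norm at most $\sqrt3$. The two agents' quantization errors are independent, so $\E[Z\mid S_1,S_2]=0$. For a matrix $T$ determined by $S_1$ and $S_2$, Lemma~\ref{lem:hw} gives
\begin{equation}\label{eq:noise}
\PP\big(|\langle Z,T\rangle|\ge u\mid S_1,S_2\big)\le2\exp\Big(-cn\Big(\frac{u^2}{\|T\|_F^2}\wedge\frac u{\|T\|_\op}\Big)\Big).
\end{equation}
Integrating, $\E[\,|\langle Z,T\rangle|\mid S_1,S_2]\le C\|T\|_F/\sqrt n$.

\paragraph{Subsampling.}
Fix $A'\in\mathcal N$ and let $\Delta=A'-A$. Every row and column of every submatrix of $\Delta$ has squared norm at most $\|\Delta\|_\op^2\le4$. Apply Lemma~\ref{lem:chernoff} first to the columns, and then to the rows of the retained columns. This gives
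\begin{equation}\label{eq:sub}
\PP\big(\|\Delta_S\|_F^2<p\|\Delta\|_F^2/4\big)\le2\exp(-cnp\|\Delta\|_F^2).
\end{equation}
Here we used that $n=1$ if $p<1$, and that the event is empty if $p=1$. In the block diagonal case, \eqref{eq:sub} follows from one application of the lemma to half the squared norms of the blocks. In both cases $\E\|\Delta_S\|_F^2=p\|\Delta\|_F^2$.

\paragraph{Union bound.}
The estimator minimizes
\[
\Phi(A')=\|\hat Y-A'_S\|_F^2-\|Z\|_F^2=\|\Delta_S\|_F^2-2\langle Z,\Delta_S\rangle .
\]
Call $A'$ \emph{bad} if $\|\Delta\|_F\ge\delta$ and $\Phi(A')<p\|\Delta\|_F^2/8$. By~\eqref{eq:sub}, and by~\eqref{eq:noise} with $T=\Delta_S$ and $u=\|\Delta_S\|_F^2/4$, this has probability at most $4\exp(-cnp\|\Delta\|_F^2)$.

Let $\Lambda$ be the largest distance from $A$ to a bad point, or $0$ if there is none. For $j\ge1$, at most $(j+1)^H$ points of $\mathcal N$ satisfy $j\delta\le\|\Delta\|_F<(j+1)\delta$. Since $np\delta^2=C_1H$,
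\[
\E\Lambda\le4\delta\sum_{j\ge1}(j+1)^{H+1}e^{-cC_1Hj^2}\le\delta
\]
when $C_1$ is a large enough universal constant.

\paragraph{Total error bound.}
By maximality of $\mathcal N$, some $A_0\in\mathcal N$ lies within distance $\delta$ of $A$. Since $np\delta^2\ge1$,
\[
\E|\Phi(A_0)|\le p\delta^2+C\sqrt{p\delta^2/n}\lesssim p\delta^2 .
\]
If $\hat A$ is neither bad nor within distance $\delta$ of $A$, then $p\|\hat A-A\|_F^2/8\le\Phi(\hat A)\le\Phi(A_0)$. In all cases, therefore,
\[
\|\hat A-A\|_F\le\delta+\Lambda+\sqrt{8|\Phi(A_0)|/p}.
\]
Taking expectations gives $\E\|\hat A-A\|_F\lesssim\delta$, which proves Theorem~\ref{thm:upper}.\qed

\end{document}
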